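# A short proof of the local bounds for nonlinear least squares approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample complexity of least squares approximation in a nonlinear subset of $L^2$ can be bounded through the variation function of that set. For a neighbourhood in a manifold of positive local reach, Trunschke bounded this function from above and below by means of the tangent and normal spaces.

We give a short, self-contained proof of both bounds with the same constants. The geometric estimate behind the upper bound follows from the definition of the reach by maximising a single function over a ball. The lower bound follows from a difference quotient and does not need the reach at all.

***Key words.*** least squares approximation · variation function · positive reach · minimax

***AMS subject classifications.*** 41A30 · 41A65 · 52A30 · 62J02

## 1 Introduction

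Suppose that a function is to be approximated in a nonlinear model class from its values at random points. The bounds of [EST22] on the required number of points depend on the *variation function* $\mathfrak K$, which for linear spaces is the reciprocal Christoffel function used in [CM17]. For tensor networks, this function is as large as that of the full tensor space [Tru22, Theorem 8].

The main result of [Tru22], consisting of its Theorems 14 and 17, says that the local situation is better. If a manifold $\mathcal N\subseteq B(u,r)$ has local reach $R\ge r$ at $u\in\mathcal N$, then

$$
\mathfrak K_{\mathbb T_u\mathcal N}\;\le\;\mathfrak K_{\{u\}-\mathcal N}\;\le\;\Big(\sqrt{\mathfrak K_{\mathbb T_u\mathcal N}}+\frac r{2R}\sqrt{\mathfrak K_{\mathbb T^\perp_u\mathcal N}}\Big)^2. \tag{1}
$$

The difficulty in the upper bound is Federer's estimate for the distance from $\mathcal N$ to its tangent space. Following [BCY18], the proof in [Tru22] derives it by plane geometry from the fact that open tangent balls of radius $R$ miss $\mathcal N$. That fact is used there without proof. It is not immediate, since the reach guarantees unique nearest points without saying which points they are. Its classical proof [Fed59, Theorem 4.8] shows that the distance function is continuously differentiable, prolongs normal segments by solving a differential equation, and then identifies the normal cone.

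The lower bound is obtained in [Tru22] from a second plane construction, the Hausdorff convergence of the normalised neighbourhoods, and the continuity of $\mathfrak K$ as a function of sets (Propositions 13 and 16 and Lemmas 23–25 there).

This note proves (1) without quoting any of these results.

- For the upper bound, Lemma 9 shows by a two-line computation that chords issuing from $u$ stay close to $\mathcal N$. Federer's estimate is the limit of this inequality at the endpoint $u$. No tangent balls, differential equations or derivatives of the distance function occur.
- For the lower bound, Lemma 1 observes that the inequality defining $\mathfrak K$ survives scaling and limits. This replaces all arguments with Hausdorff distances.
- The resulting Theorem 5 contains (1) and does not require $r\le R$.

Several ingredients have precedents. The splitting into tangent and normal parts in the proof of Theorem 5 is Trunschke's. For closed sets, Proposition 4 and Lemma 8 are due to Federer [Fed59]. Chord inequalities like Lemma 9 are known to characterise weakly convex, or prox-regular, sets (see [Via83; CT10] and [RZ26, equation (3.1)]).

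The function that we maximise is, up to a factor and a linear term, the convex function of Asplund [Asp69]. Perturbing its maximiser is a standard device in proofs of minimax theorems (cf. [ET76, Chapter VI]). The closest work in method is that of Ricceri [Ric22], who uses a minimax theorem to locate points with two nearest points in a nonconvex set. Our contribution is the direct passage from the reach at one point to the chord inequality, with the exact constant, and the proof of (1) that results.

**Setting** Let $\rho$ be a probability measure on $Y$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2(Y,\rho)$. The model class $\mathcal M$ lies in a linear subspace $\mathcal V\subseteq L^2(Y,\rho)$, and point evaluations are well-defined linear functionals on its span. In applications, $u\in\mathcal M$ is a best approximation of the sought function and $\mathcal N\subseteq\mathcal M$ is a neighbourhood of $u$.

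The variation function of a set $A$ is $\mathfrak K_A(y):=\sup_{a\in A\setminus\{0\}}|a(y)|^2/\|a\|^2$, with $\sup\emptyset:=0$. Thus $\mathfrak K_A(y)$ is the least constant for which

$$
|a(y)|\le\sqrt{\mathfrak K_A(y)}\,\|a\|\qquad\text{for all }a\in A. \tag{2}
$$

**Structure** Section 2 states the principle behind the lower bound and illustrates it on tensor networks. Section 3 proves the main theorem, and Section 4 comments on the argument. The geometric estimate is proved in Appendix A. Appendix B contains an extension that is not needed elsewhere.

**Notation** We write $B(u,r)$ for the open ball, $\operatorname{cl}(A)$ for the closure and $\mathbb RA$ for the set of real multiples of elements of $A$. We set $1/\infty:=0$.

As in the definition of tangent and normal spaces in [Tru22], a *manifold* $\mathcal N$ is a $C^1$ submanifold of a Euclidean space. This space is the finite-dimensional space $E:=\operatorname{span}\mathcal N$ with the $L^2$ inner product. We allow $\mathcal N$ to have a boundary and do not assume that it is closed. The tangent space at $u$ is $\mathbb T_u\mathcal N$, and $\mathbb T_u^\perp\mathcal N$ is its orthogonal complement in $E$.

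A local parametrisation at $u$ has the form $\varphi(\xi)=u+J\xi+o(|\xi|)$, where $J$ is injective with range $\mathbb T_u\mathcal N$. This gives the only two properties of manifolds that we use.

- **(T1)** $\operatorname{dist}(v-u,\mathbb T_u\mathcal N)=o(\|v-u\|)$ as $v\to u$ in $\mathcal N$.
- **(T2)** Every tangent vector $J\xi$ is the limit of $(\varphi(h\xi)-u)/h$ as $h\to0$, from a suitable side if $u$ is a boundary point.

## 2 Lower bounds

In this section, $E$ is any finite-dimensional space with point evaluations.

**Lemma 1.** *If $A\subseteq E$ and $A'\subseteq\operatorname{cl}(\mathbb RA)$, then $\mathfrak K_{A'}\le\mathfrak K_A$.*

*Proof.* Both sides of (2) are absolutely homogeneous and continuous functions of $a\in E$. Hence (2) extends from $A$ to $\operatorname{cl}(\mathbb RA)$. ∎

Section 3 applies this lemma to points that approach $u$. Applied to points that tend to infinity, it recovers the worst case result for tensor networks, which we record as an aside.

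**Theorem 2** (cf. Theorem 8 in [Tru22])**.** *Let $\rho$ be a product measure and $E=\mathcal V_1\otimes\dots\otimes\mathcal V_M$ a corresponding product of finite-dimensional spaces. Let $\mathcal M\subseteq E$ be a cone whose closure contains the set $\mathcal T_1$ of elementary tensors. Then $\mathfrak K_{\{u\}-\mathcal M}=\mathfrak K_E$ for every $u\in E$.*

*Proof.* Every $v\in\mathcal M$ is the limit of $-(u-nv)/n$ as $n\to\infty$, so Lemma 1 gives $\mathfrak K_{\mathcal T_1}\le\mathfrak K_{\{u\}-\mathcal M}\le\mathfrak K_E$. The Riesz representer $k_y\in E$ of evaluation at $y$ is the tensor product of the representers in the factors, so it lies in $\mathcal T_1$. By the Cauchy–Schwarz inequality, $\mathfrak K_E(y)=\|k_y\|^2=\mathfrak K_{\{k_y\}}(y)\le\mathfrak K_{\mathcal T_1}(y)$. ∎

## 3 Bounds on neighbourhoods

An upper bound requires control of how fast a manifold leaves its tangent space. This control comes from Federer's local reach.

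**Definition 3.** For $u\in A\subseteq\mathcal V$, the *local reach* $\operatorname{rch}(A,u)$ is the supremum of all $r\ge0$ such that every $x\in B(u,r)$ has exactly one nearest point in $A$.

**Proposition 4.** *Let $\mathcal N$ be a manifold, $u\in\mathcal N$ and $R:=\operatorname{rch}(\mathcal N,u)\in(0,\infty]$. Then*

$$
\operatorname{dist}(v-u,\mathbb T_u\mathcal N)\le\frac{\|v-u\|^2}{2R}\qquad\text{for all }v\in\mathcal N.
$$

Appendix A proves this directly from Definition 3. We can now state the main theorem.

**Theorem 5.** *Let $\mathcal N$ be a manifold, $u\in\mathcal N$ and $R:=\operatorname{rch}(\mathcal N,u)\in(0,\infty]$. For $r>0$ put $\mathcal N_r:=\mathcal N\cap B(u,r)$. Then, at every point of $Y$,*

$$
\mathfrak K_{\mathbb T_u\mathcal N}\;\le\;\mathfrak K_{\{u\}-\mathcal N_r}\;\le\;\Big(\sqrt{\mathfrak K_{\mathbb T_u\mathcal N}}+\frac r{2R}\sqrt{\mathfrak K_{\mathbb T^\perp_u\mathcal N}}\Big)^2 .
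$$

*The first inequality also holds if $R=0$.*

*Proof.* By (T2), $\mathbb T_u\mathcal N\subseteq\operatorname{cl}(\mathbb R(\{u\}-\mathcal N_r))$, so Lemma 1 gives the first inequality.

For the second, let $v\in\mathcal N_r$ and write $u-v=\tau+\nu$ with $\tau\in\mathbb T_u\mathcal N$ and $\nu\in\mathbb T_u^\perp\mathcal N$. Then $\|\tau\|\le\|u-v\|$, and $\|\nu\|\le\frac r{2R}\|u-v\|$ by Proposition 4. Applying (2) to $\tau$ and $\nu$ yields

$$
|(u-v)(y)|\le|\tau(y)|+|\nu(y)|\le\Big(\sqrt{\mathfrak K_{\mathbb T_u\mathcal N}(y)}+\frac r{2R}\sqrt{\mathfrak K_{\mathbb T^\perp_u\mathcal N}(y)}\Big)\|u-v\|.\qquad∎
$$

**Remark 6.** If $\mathcal N\subseteq B(u,r)$, then $\mathcal N_r=\mathcal N$ and the upper bound is Theorem 14 of [Tru22], without the hypothesis $r\le R$. Since always $\mathcal N_r\subseteq\mathcal N$, the lower bound gives Theorem 17 of [Tru22], without the hypothesis $R>0$. Together, the bounds give $\mathfrak K_{\{u\}-\mathcal N_r}(y)=\mathfrak K_{\mathbb T_u\mathcal N}(y)+O(r)$ as $r\to0$, and hence the limit in equation (8) of that paper.

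Because $r$ and $R$ are unrelated in Theorem 5, the reach has to be estimated only once, for the whole manifold.

**Example 7** (Low-rank matrices, cf. Example 21 in [Tru22])**.** Identify functions with their $d\times d$ coefficient matrices in an orthonormal product basis. Let $\mathcal N$ consist of the matrices of rank exactly $k$, where $1\le k<d$, and let $u\in\mathcal N$. The vector of singular values is $1$-Lipschitz in the Frobenius norm, so every matrix $x$ satisfies

$$
\sigma_k(x)-\sigma_{k+1}(x)\ge\sigma_k(u)-\sqrt2\,\|x-u\|.
$$

When this gap is positive, the truncated singular value decomposition of $x$ is its unique nearest point in $\mathcal N$. Hence $R\ge\sigma_k(u)/\sqrt2$, and Theorem 5 applies for all $r>0$ with $\frac r{2R}\le\frac r{\sqrt2\,\sigma_k(u)}$.

## 4 Discussion

The proof separates the roles of the two hypotheses. Smoothness enters only through the first-order expansion at the single point $u$. The reach enters only through the existence and continuity of the nearest point map on $B(u,R)$. The constant $1/(2R)$ appears because $R$ limits the radius of the ball over which we may maximise.

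The Euclidean setting costs little in applications to sample complexity. An infinite-dimensional normal space has a variation function that dominates $b_1^2+\dots+b_m^2$ for arbitrarily long orthonormal systems. For $R<\infty$, the upper bound is then not integrable. Nevertheless, Appendix B shows that compactness can replace the finite dimension of $E$.

Lemma 9 does need some such assumption. For $R=\infty$ it implies that a closed set with unique nearest points is convex, and Bardamov and Skvortsov [BS26] have recently given counterexamples to this in infinite-dimensional Hilbert spaces.

## A Appendix: Proof of Proposition 4

We work in the Euclidean space $E$. Let $A\subseteq E$ be any set with $0\in A$ and $R:=\operatorname{rch}(A,0)>0$. For $x\in B(0,R)$, let $Px$ be the nearest point of $A$. Since $0\in A$, we have $\|x-Px\|\le\|x\|$ and thus $\|Px\|\le2\|x\|$.

**Lemma 8.** *$P$ is continuous on $B(0,R)$.*

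*Proof.* Let $x_k\to x$ in $B(0,R)$. The sequence $Px_k$ is bounded, and each of its cluster points $q\in\operatorname{cl}(A)$ satisfies $\|x-q\|=\operatorname{dist}(x,A)$. It suffices to show $q\in A$, because uniqueness then gives $q=Px$.

For closed $A$ there is nothing to show. In general, choose $\eta\in(0,1)$ so small that $x':=x+\eta(q-x)$ lies in $B(0,R)$. Since $q\in\operatorname{cl}(A)$, the point $Px'$ lies in the closed ball with centre $x'$ and radius $\|x'-q\|$. Apart from $q$, this ball is contained in $B(x,\|x-q\|)$, which misses $A$. Hence $q=Px'\in A$. ∎

**Lemma 9.** *For all $v\in A$ and $s\in[0,1]$,*

$$
\operatorname{dist}(sv,A)\le\frac{s\|v\|^2}{2R}.
$$

*Proof.* Fix $0<t<R$ and let $D:=\{x\in E:\|x\|\le t\}$. For $x\in D$ and $a\in A$ define

$$
L(x,a):=\|a\|^2+2\langle x,sv-a\rangle\qquad\text{and}\qquad g(x):=L(x,Px).
$$

Since $L(x,a)-\|x-a\|^2$ does not depend on $a$, we have $g(x)\le L(x,a)$ for all $a\in A$.

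By Lemma 8, $g$ is continuous. Let $x$ be a maximiser of $g$ on $D$ and put $p:=Px$. For $\xi\in D$ and $0<h\le1$ let $x_h:=(1-h)x+h\xi\in D$. As $L$ is affine in its first argument,

$$
g(x)\ge g(x_h)=(1-h)L(x,Px_h)+hL(\xi,Px_h)\ge(1-h)g(x)+hL(\xi,Px_h).
$$

Thus $L(\xi,Px_h)\le g(x)$. Letting $h\to0$, so that $Px_h\to p$, we obtain

$$
2\langle\xi,sv-p\rangle\le L(\xi,p)\le g(x)\le(1-s)L(x,0)+sL(x,v)=s\|v\|^2 .
$$

The supremum over $\xi\in D$ gives $2t\|sv-p\|\le s\|v\|^2$. Hence $\operatorname{dist}(sv,A)\le s\|v\|^2/(2t)$, and we let $t\to R$. ∎

*Proof of Proposition 4.* After a translation we may assume $u=0$. Take $A=\mathcal N$ and $v\in\mathcal N$. For small $s>0$, the point $p_s:=P(sv)\in\mathcal N$ is defined and satisfies $\|p_s\|\le2s\|v\|$. By Lemma 9 and (T1),

$$
s\operatorname{dist}(v,\mathbb T_0\mathcal N)\le\|sv-p_s\|+\operatorname{dist}(p_s,\mathbb T_0\mathcal N)\le\frac{s\|v\|^2}{2R}+o(s).
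$$

Divide by $s$ and let $s\to0$. ∎

## B Appendix: Manifolds with infinite-dimensional span

Let $\mathcal N$ be a finite-dimensional embedded $C^1$ submanifold of $(\mathcal V,\|\cdot\|)$ whose bounded subsets are relatively compact in $\mathcal V$. Let $E$ be the span of $\mathcal N\cup\mathbb T_u\mathcal N$, now of any dimension, and assume again that point evaluations are linear functionals on $E$. Then the upper bound of Theorem 5 holds everywhere (with $0\cdot\infty:=0$), and the lower bound holds $\rho$-almost everywhere.

**Upper bound.** Lemma 8 holds in $\mathcal V$ with the same proof. In Lemma 9, fix $\varepsilon>0$ and choose a finite-dimensional subspace $F\subseteq E$ that contains $v$ and an $\varepsilon$-net of $\{a\in A:\|a\|\le2t\}$. Take for $D$ the closed ball of radius $t$ in $F$. The same argument bounds the norm of the component of $sv-p$ in $F$ by $s\|v\|^2/(2t)$. The orthogonal component has norm at most $\varepsilon$, because $\|p\|\le2t$. Letting $\varepsilon\to0$ and $t\to R$ proves the lemma, and the remaining steps are unchanged.

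**Lower bound.** Let $\tau$ range over a countable dense subset of $\mathbb T_u\mathcal N\setminus\{0\}$. The difference quotients in (T2) converge to $\tau$ in $L^2$, hence almost everywhere along a subsequence. Outside a single null set we therefore have $|\tau(y)|^2\le\mathfrak K_{\{u\}-\mathcal N_r}(y)\,\|\tau\|^2$ for all these $\tau$. Since $\mathbb T_u\mathcal N$ is finite-dimensional, the inequality extends to all nonzero tangent vectors by continuity. ∎
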